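# A short proof of the sample complexity of clustering selection for de-duplication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kushagra, Saxena, Ilyas and Ben-David [1] select a clustering from a class $\mathcal F$ using a few labelled pairs, where the duplicate pairs are found by locality sensitive hashing. Their main theorem states that $O((\text{VC-Dim}(\mathcal F)+\log(2/\delta))/\epsilon^2)$ pairs give excess loss at most $3\alpha+\zeta+\epsilon+\nu$. Here $\alpha$ and $\zeta$ are the miss rates of the metric and of the hashing, and $\nu$ is a slack parameter. We give a short proof of the stronger bound $\alpha+\zeta+\epsilon$, with probability $1-\delta$ and the same sample complexity. Our statement has one extra requirement: the hashing is repeated a number of times logarithmic in $1/\delta$ and independent of the dataset. This requirement cannot be dropped. We show that the theorem as printed is false, even for MinHash with the parameters prescribed in [1], and that logarithmically many repetitions are necessary. The same proof also gives a valid guarantee without repetition.**

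***Index Terms*—De-duplication, correlation clustering, same-cluster queries, locality sensitive hashing, sample complexity**

## I. Introduction

A database assembled from several sources often describes one entity many times. Clustering algorithms can group these records, but different algorithms return different groupings, and the user has to pick one. Restricted correlation clustering (RCC) [2] models this choice. The learner receives a class $\mathcal F$ of candidate clusterings and may ask an expert whether two records are duplicates. It should return a candidate whose loss is nearly the smallest in $\mathcal F$.

Duplicate pairs are rare, so uniform sampling seldom finds them. The algorithm of [1] looks for them inside the blocks of a locality sensitive hashing (LSH) scheme and then minimizes the empirical loss. The main result of that paper, [1, Thm. 11], bounds the loss of the output. Its proof follows the sampler through four distributions and applies a concentration inequality to the missed pairs. It then derives one additive and one multiplicative comparison with the true distribution, and carries both through the analysis of the minimizer.

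We replace these comparisons by one observation. The true loss is an average of numbers in $[0,1]$, one for each duplicate pair. The algorithm estimates the average of the same numbers over the pairs it can reach. Minimizing this partial average costs at most the fraction of pairs left out. That fraction is paid only once, which turns $3\alpha$ into $\alpha$, and Markov's inequality suffices to control it. The only other tool is the classical VC uniform convergence theorem, which [1] also uses.

The printed theorem needs a correction. Its concentration step treats the collisions of different pairs as independent, although all pairs share the same hash functions. Section VI gives a counterexample, so the statement cannot be proved for every $\zeta$-tight hashing scheme. We prove its entire conclusion, with the same learning algorithm and the same assumptions on the data, for the $\zeta$-tight scheme obtained by repeating any given one.

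### A. Related Work

Correlation clustering is due to Bansal, Blum and Chawla [3], and we use the same-cluster queries of Ashtiani, Kushagra and Ben-David [4]. RCC was introduced in [2], with a sampler that needs quadratic pre-processing. That analysis also goes through a two-sided comparison of the sampled and true distributions. The closest work is [1], from which we take the model and all three algorithms. The framework was later applied in [5]. We know of no other proof of [1, Thm. 11] and of no earlier correction to it.

The techniques we use are standard. Sampling from a union of sets by correcting for multiplicity goes back to Karp, Luby and Madras [6], and is applied to LSH buckets in [1] and [7]. Independent repetition is the usual way to raise the recall of LSH [8], [9]. Conditioning a distribution on a large event is known in robust statistics as subtractive contamination [10], [11]. Our averaging step is the elementary mixture decomposition behind that model. Our contribution is the resulting proof, its sharper bound and the counterexample.

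## II. Preliminaries

Let $(X,d)$ be a finite metric space and let $X^{[2]}$ be the set of ordered pairs of distinct points. We identify a clustering $C$ with the function on $X^{[2]}$ that equals $1$ on pairs within a cluster and $0$ on other pairs. An unknown target clustering $C^*$ splits $X^{[2]}$ into the positive pairs $X_+=\{p:C^*(p)=1\}$ and the negative pairs $X_-=\{p:C^*(p)=0\}$. Both sets are assumed non-empty. A *query* at $p$ reveals $C^*(p)$.

We write $p\sim S$ for a uniform element of $S$. The *VC-dimension* of $\mathcal F$ is the largest size of a set of pairs on which $\mathcal F$ realizes all labellings.

**Definition 1** (Normalized correlation loss [2])**.** *For a weight $\mu\in[0,1]$, the loss of $C$ is*

$$L(C)=\mu\mathop{\mathbf P}_{p\sim X_+}[C(p)=0]+(1-\mu)\mathop{\mathbf P}_{p\sim X_-}[C(p)=1].$$

Fix a threshold $\lambda$. Let $K=\{(x,y)\in X^{[2]}:d(x,y)\le\lambda\}$ and $K^+=K\cap X_+$.

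**Definition 2** (Informative metric, skewed data [2])**.** *The metric is $(\alpha,\beta)$-informative if $|K^+|\ge(1-\alpha)|X_+|$ and $|K^+|\ge\beta|K|$. The set $X$ is $\gamma$-skewed if $|X_+|\le\gamma|X^{[2]}|$.*

We assume $\alpha<1$, since the theorem of [1] is vacuous for $\alpha=1$. Thus $K^+\neq\emptyset$. The parameters $\beta>0$ and $\gamma<1$ affect only the number of queries.

## III. Restricted Correlation Clustering (RCC)

**Definition 3** (RCC [2])**.** *The input is $(X,d)$, a weight $\mu$, a finite class $\mathcal F$ of clusterings and query access to $C^*$. The task is to output $\hat C\in\mathcal F$ with small excess loss $L(\hat C)-\min_{C\in\mathcal F}L(C)$.*

### A. The published guarantee

Alg. 3 below draws $m_+$ positive and $m_-$ negative pairs. For $\epsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $a$, suppose that

$$m_+,\,m_-\ \ge\ a\,\frac{\text{VC-Dim}(\mathcal F)+\ln(2/\delta)}{\epsilon^2}.\tag{1}$$

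Suppose also that $d$ is $(\alpha,\beta)$-informative, $X$ is $\gamma$-skewed and the hashing is $\zeta$-tight (Defn. 4). Then [1, Thm. 11] asserts that, for $\nu>0$,

$$\mathbf P\Big[L(\hat C)\le\min_{C\in\mathcal F}L(C)+3\alpha+\zeta+\epsilon+\nu\Big]\ \ge\ 1-\delta-e^{-2\nu^2(1-\alpha)^2|X_+|^2/49}.\tag{2}$$

### B. Solution strategy

Once the hashing is fixed, the positive samples are exactly uniform on a subset $R$ of $X_+$ (Section IV). We show that the excess loss is at most $\epsilon$ plus the fraction of $X_+$ outside $R$ (Section V). The metric contributes at most $\alpha$ to this fraction, and the hashing contributes the rest.

## IV. Sampling for Restricted Correlation Clustering

Negative pairs are obtained by plain rejection sampling.

> **Algorithm 1: Negative sampler $\mathcal P_0$ [1], [2]**
>
> Draw $p\sim X^{[2]}$ and query it. Output $p$ if $C^*(p)=0$. Otherwise start again.

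### A. Sampling positive pairs

A hashing scheme $\mathcal H$ outputs $s$ random partitions of $X$. Their parts are called *blocks*. A pair *collides* if some block contains both of its points.

**Definition 4** (Tightness [1])**.** *For $\zeta\in(0,1)$, a scheme with $s$ partitions is $\zeta$-tight if*

- *each pair in $K$ collides with probability greater than $1-\zeta$, and*
- *each pair at distance greater than $2\lambda\ln(1+1/\zeta)$ collides with probability less than $s\ln(1+\zeta)$.*

Let $\mathcal H^k$ be the scheme that outputs all $ks$ partitions from $k$ independent runs of $\mathcal H$. In particular, $\mathcal H^1=\mathcal H$. The two lemmas of this section are proved in Appendix A.

**Lemma 5.** *If $\mathcal H$ is $\zeta$-tight, then so is $\mathcal H^k$. Under $\mathcal H^k$, each pair in $K$ fails to collide with probability at most $\zeta^k$.*

> **Algorithm 2: Positive sampler $\mathcal P_1$ [1]**
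>
> **Pre-compute (once):** Run the hashing scheme. Let $\mathcal B$ list all its blocks, with multiplicity.
>
> **Sampling:**
> 1. Choose $B\in\mathcal B$ with probability proportional to $|B|^2$, and draw $p=(x,y)\sim B^2$. Restart if $x=y$.
> 2. Let $c(p)$ count the blocks containing both $x$ and $y$. Restart with probability $1-1/c(p)$.
> 3. Restart if $d(x,y)>\lambda$.
> 4. Query $p$. Output it if $C^*(p)=1$, and restart otherwise.

Let $Q$ be the set of colliding pairs. Define the set of *reachable* pairs and the *missed fraction* by

$$R=K^+\cap Q,\qquad Z=1-\frac{|R|}{|K^+|}.$$

**Lemma 6.** *Fix blocks for which $R\ne\emptyset$. The pairs queried by $\mathcal P_0$ and $\mathcal P_1$ are independent and uniform on $X^{[2]}$ and $K\cap Q$, respectively. Both procedures halt almost surely. Their outputs are independent and uniform on $X_-$ and $R$, respectively.*

## V. Sample and query complexity of RCC

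> **Algorithm 3: Empirical risk minimization [1]**
>
> 1. Draw a list $S_+$ of $m_+$ pairs with $\mathcal P_1$ and a list $S_-$ of $m_-$ pairs with $\mathcal P_0$.
> 2. Output any $\hat C\in\mathcal F$ that minimizes
> $$\hat L(C)=\mu\mathop{\mathbf P}_{p\sim S_+}[C(p)=0]+(1-\mu)\mathop{\mathbf P}_{p\sim S_-}[C(p)=1].$$

The listing in [1] has the misprint $C(p)=0$ in the second term. We use $C(p)=1$, as the proof there does.

**Theorem 7** (Sample complexity)**.** *Let $d$ be $(\alpha,\beta)$-informative, let $\mathcal H$ be $\zeta$-tight and assume (1). Let $k\ge1$ be an integer and let $t\in(0,1]$. With probability at least $1-\delta/2-\zeta^k/t$, Alg. 3 with the scheme $\mathcal H^k$ halts and*

$$L(\hat C)\le\min_{C\in\mathcal F}L(C)+\alpha+t+\epsilon.$$

*In particular, the excess loss is at most $\alpha+\zeta+\epsilon$ with probability at least $1-\delta$ when*

$$k=1+\left\lceil\frac{\ln(2/\delta)}{\ln(1/\zeta)}\right\rceil.\tag{3}$$

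*For this $k$, (2) therefore holds for every $\nu>0$.*

*Proof.* Lemma 5 and linearity of expectation give $\mathbf E[Z]\le\zeta^k$. By Markov's inequality, $\mathbf P[Z\ge t]\le\zeta^k/t$. Fix blocks with $Z<t$. Then $R\ne\emptyset$ and

$$w:=\frac{|R|}{|X_+|}\ge(1-Z)(1-\alpha)\ge1-\alpha-t.$$

For $C\in\mathcal F$ and $p\in X_+$, put

$$\ell_C(p)=\mu\,\mathbf 1[C(p)=0]+(1-\mu)\mathop{\mathbf P}_{p'\sim X_-}[C(p')=1]\ \in[0,1].$$

The average of $\ell_C$ over $X_+$ is $L(C)$. Let $M(C)$ be its average over $R$. The pairs outside $R$ contribute between $0$ and $1-w$ to the first average, so

$$wM(C)\ \le\ L(C)\ \le\ wM(C)+1-w.\tag{4}$$

By Lemma 6, $S_+$ and $S_-$ are i.i.d. uniform samples from $R$ and $X_-$. Apply uniform convergence (Thm. 10) to each, with accuracy $\epsilon/2$ and failure probability $\delta/4$. Condition (1) with $a=8a_0$ permits this. With probability at least $1-\delta/2$, we get $|\hat L(C)-M(C)|\le\epsilon/2$ for all $C\in\mathcal F$. As $\hat C$ minimizes $\hat L$, it follows that $M(\hat C)\le M(C)+\epsilon$ for all $C\in\mathcal F$. Now (4) gives

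$$L(\hat C)\ \le\ wM(\hat C)+1-w\ \le\ wM(C)+\epsilon+1-w\ \le\ L(C)+\epsilon+\alpha+t.$$

For the second assertion take $t=\zeta$, and note that (3) gives $\zeta^{k-1}\le\delta/2$. □

The choice (3) multiplies the hashing time by a factor independent of $|X|$, so linear pre-processing remains linear. For example, $\zeta=0.1$ and $\delta=0.02$ give $k=3$.

With no repetition, the theorem gives excess loss at most $\alpha+t+\epsilon$ with probability at least $1-\delta/2-\zeta/t$. Taking $t=\min\{1,2\alpha+\zeta+\nu\}$ proves (2) exactly as printed, for every $\zeta$-tight scheme, whenever $\zeta\le\delta t/2$.

The proof uses the hashing guarantee only to bound $\mathbf P[Z\ge t]$. The argument in [1] claims that $\mathbf P[Z\ge\zeta+\nu]\le e^{-2\nu^2|K^+|^2}$. For any scheme that does satisfy this, our proof with $k=1$ and $t=\zeta+\nu\le1$ yields (2) with $\alpha$ in place of $3\alpha$. Thus the simplification does not come from the repetition.

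Repetition also requires no increase in the number of queries. The following is the counterpart of [1, Thm. 12].

**Theorem 8** (Query complexity)**.** *In the setting of Thm. 7, let $k$ be given by (3), let $X$ be $\gamma$-skewed and let $\nu\in(0,1]$. With probability at least $1-\delta/2-e^{-\nu^2m_-/4}-e^{-\nu^2m_+/4}$, the number of queries is at most*

$$(1+\nu)\left(\frac{m_-}{1-\gamma}+\frac{m_+}{\beta(1-\zeta)}\right).$$

*Proof.* As above, $Z<\zeta$ with probability at least $1-\delta/2$. Fix such blocks. By Lemma 6, the queries are independent. A query of $\mathcal P_0$ produces an output with probability at least $1-\gamma$. A query of $\mathcal P_1$ does so with probability

$$\frac{|R|}{|K\cap Q|}\ge\frac{(1-\zeta)|K^+|}{|K|}\ge\beta(1-\zeta).$$

Apply Lemma 11 to each procedure. □

## VI. Evaluation on a hard instance

We now show that repetition is necessary. Records are finite sets of tokens, with the Jaccard distance $d(x,y)=1-|x\cap y|/|x\cup y|$. A MinHash function [12] orders all tokens uniformly at random and maps each record to its first token. Two records receive the same value with probability $1-d(x,y)$.

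Let $\mathcal H$ consist of six independent partitions. In each, two records share a block when they agree on three independent MinHash functions. These are the parameters that [1, Thm. 15] prescribes for $\lambda=1/4$ and $\zeta=1/10$.

**Theorem 9.** *Let $\lambda=1/4$, $\zeta=1/10$, $\mu=9/10$ and $\gamma\in(0,1)$. For every $n\ge3$ there is a $\gamma$-skewed, $(0,1)$-informative instance with $|\mathcal F|=2$ and $|X_+|=2n(2n-1)$, on which $\mathcal H$ is $\zeta$-tight and the following holds. For all $k,m_+,m_-\ge1$, with probability greater than $200^{-k}$, Alg. 3 with $\mathcal H^k$ fails to return a clustering of excess loss at most $0.35$.*

*Proof.* Take disjoint token sets $W,U_1,U_2$ of sizes $8n,n,n$. For $i=1,2$, let $A_i$ consist of $n$ records, each formed from $W\cup U_i$ by adding one private token. These $2n$ records use $12n$ tokens and form one cluster of $C^*$. Add records consisting of a single fresh token, each its own cluster, until $X$ is $\gamma$-skewed.

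Distances within $A_i$ equal $2/(9n+2)$. Distances between $A_1$ and $A_2$ equal $(2n+2)/(10n+2)\le1/4$. All other distances equal $1$. Hence $K=X_+$, and $d$ is $(0,1)$-informative. A pair in $K$ fails to collide with probability at most $(1-(3/4)^3)^6<1/10$, and other pairs never collide. So $\mathcal H$ is $\zeta$-tight.

Let $\mathcal F=\{C_0,C_1\}$. Here $C_0$ puts all of $X$ in one cluster, and $C_1$ is obtained from $C^*$ by separating $A_1$ from $A_2$. For every sample,

$$L(C_0)=\hat L(C_0)=0.1,\qquad L(C_1)=0.9\cdot\frac{n}{2n-1}>0.45.$$

In a random ordering, the first of the $12n$ tokens lies in $U_1\cup U_2$ with probability $1/6$. If it lies in $U_i$, then every record of $A_i$ hashes to it and no other record does. So each partition separates all of $A_1$ from all of $A_2$ with probability at least $1-(5/6)^3=91/216$. All $6k$ partitions do so with probability at least $(91/216)^{6k}>200^{-k}$.

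On this event, $C_1$ is correct on every pair that can be sampled. If the algorithm halts, then $\hat L(C_1)=0<\hat L(C_0)$. It therefore returns $C_1$, whose excess loss is greater than $0.35$. □

### A. Consequences for the published guarantee

Take $k=1$, $\epsilon=\nu=0.1$ and $\delta=1/400$, with samples satisfying (1). Then (2) promises excess loss at most $0.3$, with a bound on the failure probability that tends to $1/400$ as $n\to\infty$. The actual failure probability exceeds $1/200$. Hence [1, Thm. 11] is false as printed. The faulty step is the application of Hoeffding's inequality to $|K^+\setminus Q|$ in the proof of [1, Thm. 8].

More generally, if (2) holds for $\mathcal H^k$ and all $n$, then $200^{-k}\le\delta$. So $k\ge\ln(1/\delta)/\ln200$, and the dependence on $\delta$ in (3) has the right order.

These failures are not an artifact of non-termination. The set $R$ is empty only if a fixed pair within $A_1$ fails to collide, which has probability at most $6/(9n+2)$.

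Nor does rehashing before every call to $\mathcal P_1$ rescue the printed statement. For fixed $n$, the private tokens come first in every ordering with positive probability, and then $R=\emptyset$. As $m_+\to\infty$, the probability that some call never halts would tend to one.

### B. Dependence on $\alpha$

Take $n\ge6$ and delete $W$ from all records. Pairs within $A_i$ stay in $K$, while pairs between $A_1$ and $A_2$ now have distance $1$. The metric is $(\alpha,1)$-informative with $\alpha=n/(2n-1)$.

For any hashing scheme and any $\mu<1$, Alg. 3 returns $C_1$ whenever it halts. We have $L(C_1)-L(C_0)=\mu\alpha-(1-\mu)$, which tends to $\alpha$ as $\mu\to1$. So the coefficient of $\alpha$ in Thm. 7 cannot be reduced below $1$.

## VII. Conclusion

The sample complexity of hashing-based clustering selection follows from uniform convergence, Markov's inequality and the averaging inequality (4). This argument improves the excess loss from $3\alpha+\zeta+\epsilon+\nu$ to $\alpha+\zeta+\epsilon$. The confidence claimed in [1] does not hold for an arbitrary tight scheme. Logarithmically many repetitions of the scheme restore it, and in general that many are needed.

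## Appendix

### A. Proofs of lemmas

**Proof of Lemma 5.** A pair in $K$ is missed by all $k$ independent runs with probability less than $\zeta^k\le\zeta$. By the union bound, a pair covered by the second condition of Defn. 4 collides with probability less than $ks\ln(1+\zeta)$. This is the bound required of a scheme with $ks$ partitions. □

**Proof of Lemma 6.** The queries of $\mathcal P_0$ are uniform by definition. For $\mathcal P_1$, let $D=\sum_{B\in\mathcal B}|B|^2$. One round queries a given $p\in K\cap Q$ with probability

$$\sum_{B\in\mathcal B:\ p\in B^2}\frac{|B|^2}{D}\cdot\frac1{|B|^2}\cdot\frac1{c(p)}=\frac1D,$$

and it never queries a pair outside $K\cap Q$. Rounds use fresh randomness, so the queries are independent and uniform. Each procedure outputs its first query that lies in a fixed non-empty subset, namely $X_-$ or $R$. Such a query occurs almost surely and is uniform on that subset. □

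### B. Technical lemmas and theorems

**Theorem 10** (Uniform convergence; [13], see also [14, Thm. 6.8])**.** *There is an absolute constant $a_0$ with the following property. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on a finite set, let $P$ be a distribution on that set and let $\theta,\eta\in(0,1/2)$. Let $S$ consist of $m\ge a_0(\text{VC-Dim}(\mathcal F)+\ln(1/\eta))/\theta^2$ independent draws from $P$. Then, with probability at least $1-\eta$, every $f\in\mathcal F$ has its average over $S$ within $\theta$ of its mean under $P$.*

The last lemma is needed only for Thm. 8. It is a standard Chernoff bound (see [15]).

**Lemma 11.** *Let $G_1,\dots,G_m$ be independent geometric variables on $\{1,2,\dots\}$ with success probability $q\ge q_0>0$. For $\nu\in(0,1]$,*

$$\mathbf P\Big[\sum_iG_i>(1+\nu)m/q_0\Big]\le e^{-\nu^2m/4}.$$

*Proof.* It suffices to treat $q_0=q$. Put $\theta=q\nu/(1+\nu)$. Since $e^{-\theta}\ge1-\theta$,

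$$\mathbf E[e^{\theta G_i}]=\frac{q}{e^{-\theta}-1+q}\le\frac q{q-\theta}=1+\nu.$$

Markov's inequality bounds the probability by $(1+\nu)^me^{-\nu m}$. Finally, $\nu-\ln(1+\nu)=\int_0^\nu\frac{u}{1+u}\,du\ge\nu^2/4$. □
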